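# Masking "Is" Can Bring Back the Reversal Curse in One-Layer Masked Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion models (MDMs) trained on "$A$ is $B$" can often complete "$B$ is [M]." Jeon et al. (2026) explain this through shared storage and correlated attention. In a reduced one-layer model, they prove that training on "[M] is $B$" drives the reverse probability to one. However, masked diffusion also trains the model to recover "is." We show that their guarantee fails for this full objective. We study gradient flow on the entity values and keys of a one-layer, one-head RoPE model whose other parameters are fixed. Take standard frequencies, a small random query of large dimension, at least twelve tokens, and zero initial values and keys. Then the forward probability tends to one, while the reverse probability first exceeds $0.74$ and then returns to chance at a rate close to $t^{-0.67}$. For such queries, every initialization that learns the forward fact eventually loses all influence of $B$ on the reverse prediction. For sentences with any number of repeated connectives, we determine the exact growth exponents of every flow that fits the sentence. They give a sharp threshold for reverse transfer. With sufficiently slow RoPE frequencies, transfer to the mirrored query is decided by the parity of the distance between the entities.

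## 1 Introduction

A language model that has learned "$A$ is $B$" often cannot retrieve $A$ from $B$. This *reversal curse* (Berglund et al., 2024) is provable for simplified one-layer autoregressive models, whose reverse probability never exceeds chance (Zhu et al., 2024). MDMs are much less affected in experiments (Nie et al., 2025).

Jeon et al. (2026) propose a mechanism with three parts. Recovering $A$ from "[M] is $B$" stores evidence in a position-invariant value vector. Rotary position embeddings (RoPE; Su et al., 2024) correlate the attention paid to $B$ in the forward and reverse queries. The two queries also have aligned storage gradients. With a fixed query vector, positive correlation, and training on that single masked example, they prove that both probabilities converge to one.

We ask whether this guarantee extends to the objective on which MDMs are trained. The same sentence also produces "[M] [M] $B$," where the first mask must predict $A$ and the second must predict "is." The model therefore learns to attend to $B$ at offset $2$ and to nearly ignore it at offset $1$. The reverse query places $B$ at offset $-2$, which training never visits. Standard RoPE extrapolates the learned decline to that offset, and attention there vanishes faster than the stored evidence grows.

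We make this precise for one layer and one head, training the entity values and keys with the other parameters fixed.

- **Exact exponents.** Every flow that fits a sentence with repeated connectives has storage norm $t^{1/3+o(1)}$ and an explicit limiting key direction. This determines reverse prediction outside two boundary cases (Theorem 4.1 and Corollary 4.2).
- **Correlation does not suffice.** The curse can return with forward–reverse correlation arbitrarily close to one (Proposition 4.3).
- **A counterexample from zero initialization.** On "$A$ is $B$," with a small query, reverse prediction rises and then returns to chance, although all three parts of the mechanism are present (Theorem 4.4).
- **Initialization does not help.** Under a condition met by wide standard RoPE, every flow on "$A$ is $B$" that learns the forward fact loses the reverse one. The shared values and keys may even move within a bounded set (Theorem 4.6).

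## 2 Background and Related Work

### 2.1 Masked Training and the Reversal Curse

Kitouni et al. (2024) relate reversal to the choice of prediction targets. Coda-Forno et al. (2026) find experimentally that reverse accuracy depends on which parts of a fact are masked. He et al. (2026) document reversal failures in diffusion language models.

The closest theoretical result is the probability-transfer proposition of Jeon et al. (2026, App. C.4). It fixes the query $q$, initializes the value of $B$ at zero, and trains that value and the key of $B$ on one forward prediction. The rest of the context has fixed score and zero value. If $q^\top R(\Delta_1+\Delta_2)q>0$, where $\Delta_1,\Delta_2$ are the forward and reverse distances and $R$ is the RoPE rotation, then both probabilities tend to one. Our counterexample keeps this setting and adds the remaining terms of the diffusion loss.

### 2.2 Training Dynamics of Attention

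Varre et al. (2026) show that jointly training values and scores on one target polarizes attention. Our estimate of the forward score is an instance of that effect. Cheng et al. (2026) track how RoPE couples score updates across offsets, and Singh et al. (2026) study its implicit bias in length generalization. Liu et al. (2026) obtain one-third scaling in attention from a loss inversely proportional to a scale parameter. The same balance appears here, caused by two targets competing for one value vector.

Our main tool is a gradient inequality of Łojasiewicz type with asymptotically sharp constant. Ji and Telgarsky (2020) use inequalities of this type for unbounded training trajectories. We also borrow an argument on polynomial zeros from Fejér (1922) and the flat-kernel limit of Driscoll and Fornberg (2002). We prove the versions that we need.

## 3 One-Layer Setup: The Full Masked Diffusion Objective

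**One-layer MDM with RoPE.** We use the effective parameters of Jeon et al. (2026). The vocabulary has $n$ tokens. Each token $x$, and the mask [M], has a value $Y_x\in\mathbb R^n$ and a key $k_x\in\mathbb R^D$. A mask with query $q$ assigns a token $x$ at offset $d$ the score
$$\langle\phi_d,k_x\rangle,\qquad \phi_d=R(-d)q/\sqrt D .$$
Here $R(d)$ rotates plane $j$ by the angle $d\theta_j$. Attention is the softmax of the scores over all positions, including the mask itself. The logits are the attention-weighted average of the values. Adding a constant to all entries of a value changes nothing, so we take values to have mean zero.

Let $\pi_j$ be the fraction of $\|q\|^2$ in plane $j$. Then
$$\langle\phi_d,\phi_{d'}\rangle=\gamma\rho_{d-d'},\qquad \gamma=\|q\|^2/D,\qquad \rho_d=\sum_j\pi_j\cos(d\theta_j).$$
For an isotropic random key, $\rho_{d-d'}$ is the correlation between the scores at offsets $d$ and $d'$.

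**Data and objective.** The sentence is $A\,w\cdots w\,B$, with distinct tokens $A,w,B$ and with $\Delta-1\ge1$ copies of the connective $w$. Thus "$A$ is $B$" has $\Delta=2$. Throughout, the frequencies are distinct and lie in $(0,1]$, and $q$ is nonzero in at least $\Delta/2$ planes. Then $0<\rho_1<1$, and $\phi_1,\dots,\phi_\Delta$ are independent by a Vandermonde argument.

The masked diffusion loss (Sahoo et al., 2024; Ou et al., 2025) is
$$\mathcal L=-\sum_c\omega_c\log p_c(\text{target of }c).$$
A term $c$ consists of a set of $k$ masked positions and one of them to predict. Its weight is $\omega_c=1/\big(k\binom{\Delta+1}{k}\big)$. Three types of term involve a visible $B$.

| Type | Target | Visible entities | Offset of $B$ | Example for $\Delta=2$ |
|---|---|---|---|---|
| $\mathsf F$ | $A$ | $B$ | $\Delta$ | [M] is $B$ |
| $\mathsf S$ | $w$ | $B$ | $1,\dots,\Delta-1$ | second mask of [M] [M] $B$ |
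| $\mathsf T$ | $w$ | $A,B$ | $1,\dots,\Delta-1$ | $A$ [M] $B$ |

The mirrored types $\mathsf F'$ and $\mathsf S'$ have only $A$ visible.

**Training.** We run gradient flow on $y=Y_B$, $y'=Y_A$, $k_B$ and $k_A$. Unless stated otherwise, $q$ and the *shared parameters* $Y_{[\mathrm M]},k_{[\mathrm M]},Y_w,k_w$ are fixed. The shared parameters are arbitrary, so they may already predict $w$ well. Terms with no visible entity are omitted from $\mathcal L$. A sum of such losses over facts with distinct entities gives one independent flow per fact.

Write $s(d)=\langle\phi_d,k_B\rangle$. The logits of term $c$ are
$$z_c=b_c+a_c(y-b_c)+a_c'(y'-b_c),\tag{1}$$
where $a_c$ and $a'_c$ are the attention weights on $B$ and $A$. The *background* $b_c$ is the output when both entities are removed from the softmax. It does not depend on the trained parameters.

A *reverse query* places $B$ at an offset $r<0$ from the mask and fills all other positions with $w$ or [M]. Its logits $z_{\rm rev}$ also have the form (1), with background $b_{\rm rev}$. We write $p_{\rm rev}$ for its prediction and $p_{\rm fwd}$ for the prediction on $[\mathrm M]\,w\cdots w\,B$.

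**Fitting the sentence.** If $p_{\rm fwd}(A)\to1$, then $y_A-y_w\to\infty$. By (1), each $\mathsf S$ term then eventually costs at least $\log(1+e^{\beta_c})$, where $\beta_c=b_{c,A}-b_{c,w}$. Define $\beta_c$ symmetrically for $\mathsf S'$, and put
$$\mathcal L_*=\sum_{c\in\mathsf S\cup\mathsf S'}\omega_c\log(1+e^{\beta_c}).$$
The flow *fits the sentence* if all $\mathsf F$ and $\mathsf F'$ losses tend to zero and $\mathcal L\to\mathcal L_*$. In words, it learns both entities at the least loss compatible with doing so.

## 4 Theoretical Results: Storage, Routing, and the Return of the Curse

We first determine how storage and routing grow, then evaluate the result for RoPE, and finally follow complete training trajectories. All proofs are in App. A.

### 4.1 Storage: Exact Growth under the Full Objective

Let $k_*$ be the unique vector in the span of $\phi_1,\dots,\phi_\Delta$ whose score profile $\psi(d)=\langle\phi_d,k_*\rangle$ satisfies
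$$\psi(1)=\dots=\psi(\Delta-1)=-1,\qquad\psi(\Delta)=2 .$$

**Theorem 4.1 (Growth of Storage and Routing).** *In the setup of Sec. 3, the initializations from which the flow fits the sentence form a nonempty open set. Every such flow satisfies*
$$\|Y_B\|=t^{1/3+o(1)},\qquad \mathcal L-\mathcal L_*=t^{-1/3+o(1)},\qquad \frac{k_B}{\log t}\to\frac{k_*}{3}.$$

The exponents depend on neither the vocabulary nor the shared parameters. The proof uses only positivity of the weights $\omega_c$, so giving the connective a small positive weight does not change them.

**Corollary 4.2 (Sharp Threshold for Reverse Transfer).** *Suppose the flow fits the sentence, and consider a reverse query with $B$ at offset $r$.*

1. *If $\psi(r)<-1$, then $\|z_{\rm rev}-b_{\rm rev}\|=t^{(1+\psi(r))/3+o(1)}\to0$.*
2. *If $-1<\psi(r)<0$, then $p_{\rm rev}(A)\to 1/(1+e^{b_{{\rm rev},w}-b_{{\rm rev},A}})<1$.*
3. *If $\psi(r)>0$, then $p_{\rm rev}(A)\to1$.*

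In the first case, the model eventually answers as if $B$ were absent. If $N$ fitted facts share the template, they receive the same limiting prediction. Their average reverse probability is then at most $1/N$ in the limit.

### 4.2 Routing: Positive Correlation Does Not Keep the Reverse Route Open

For "$A$ is $B$," projecting $\phi_{-2}$ onto the orthogonal vectors $\phi_1$ and $\phi_2-\rho_1\phi_1$ gives
$$\psi(-2)=-\rho_3-(2+\rho_1)\lambda,\qquad \lambda=\frac{\rho_1\rho_3-\rho_4}{1-\rho_1^2}.\tag{2}$$
The forward–reverse correlation is $\rho_4$. Their *partial* correlation, given the score at the connective's offset, has the sign of $-\lambda$. Under standard RoPE, these two correlations have opposite signs.

**Proposition 4.3 (The Reverse Exponent under RoPE).**

1. *Let $\Delta=2$, $\theta_j=10000^{-2(j-1)/D}$ and $q\sim\mathcal N(0,\sigma^2I_D)$. As $D\to\infty$, in probability,*
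$$\rho_3\to0.831\ldots,\qquad\rho_4\to0.771\ldots,\qquad\lambda\to0.737\ldots,\qquad\psi(-2)\to-3.02\ldots$$
2. *Fix any $\Delta$, frequencies and query as in Sec. 3, and multiply the frequencies by $\varepsilon$. As $\varepsilon\to0$, the forward–reverse correlation $\rho_{2\Delta}$ tends to one, while*
$$\psi(-\Delta)\to-1+3(-1)^{\Delta-1}\binom{2\Delta-1}{\Delta}.$$

With sufficiently slow frequencies, a fitting flow therefore answers $B\,w\cdots w\,[\mathrm M]$ perfectly in the limit when $\Delta$ is odd, and ignores $B$ when $\Delta$ is even. In particular, no correlation threshold below one can guarantee transfer.

Large width is not essential. For standard frequencies and equal $\pi_j$, the finite sums give the following values.

| $D$ | 64 | 128 | 256 |
|---|---|---|---|
| $\rho_4$ | 0.75 | 0.76 | 0.77 |
| $\lambda$ | 0.37 | 0.54 | 0.64 |
| $\psi(-2)$ | −1.9 | −2.4 | −2.7 |

### 4.3 Dynamics: Reverse Prediction Is Learned and Then Lost

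From now on, $\Delta=2$ and the reverse query is "$B$ is [M]." The next theorem makes no convergence assumption. It requires a small query, which makes attention learn more slowly than storage.

**Theorem 4.4 (Rise and Fall from Zero Initialization).** *Let $n\ge12$ and $\psi(-2)<-1$. Set all shared and initial values and keys to zero. There is $\gamma_0>0$, depending only on $n$ and a lower bound on $1-\rho_1$, such that the following hold whenever $0<\gamma\le\gamma_0$.*

1. *At some time $t_1$, $p_{\rm rev}(A)>0.74$.*
2. *The flow fits the sentence, so $p_{\rm fwd}(A)\to1$ and $y_A-y_C\to\infty$ for all $C\ne A$.*
3. *The reverse probability returns to chance:*
$$p_{\rm rev}(A)=\frac1n+t^{(1+\psi(-2))/3+o(1)} .$$
4. *If $\rho_4>0$, then at every $t\ge t_1$ the gradients of $-\log p_{\rm fwd}(A)$ and $-\log p_{\rm rev}(A)$, over all trained parameters, have positive inner product.*

For wide standard RoPE, the exponent in part 3 is about $-0.67$. On the forward and reverse queries, this model is the reduced model of Jeon et al. (2026), with both scores shifted by $-\log2$. Their proposition gives $p_{\rm rev}(A)\to1$ when only the forward example is trained. The connective terms thus change the limit from $1$ to $1/n$, despite growing storage, positive correlation and aligned gradients.

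The rise and fall also occur when the query is trained, if the head is wide.

**Corollary 4.5 (Trained Query).** *Keep $n$ and the initialization of Theorem 4.4. Use standard frequencies and $q(0)\sim\mathcal N(0,\sigma^2I_D)$, with $\sigma>0$ sufficiently small and fixed, and train $q$ as well. For every $\epsilon>0$, there are times $t_1<t_2$ such that, with probability tending to one as $D\to\infty$,*
$$p_{\rm rev}(A;t_1)>0.74,\qquad p_{\rm fwd}(A;t_2)>1-\epsilon,\qquad p_{\rm rev}(A;t_2)<1/n+\epsilon .$$

Finally, we return to a fixed query and drop the requirements on initialization, query size and limiting loss.

**Theorem 4.6 (No Initialization Retains Both Directions).** *Let $q$ be fixed, with $\rho_3>0$ and $\lambda\ge1/2$. Let the shared parameters be arbitrary bounded continuous functions of time. Let the entity parameters follow $-\nabla\mathcal L$ from any initialization, and suppose $\mathcal L$ stays bounded. Then*
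$$p_{\rm fwd}(A)\to1\quad\Longrightarrow\quad z_{\rm rev}-b_{\rm rev}\to0 .$$

Both boundedness conditions hold automatically if the shared parameters are frozen, or if they are trained jointly with weight decay applied to them alone. By Proposition 4.3, the conditions on $q$ hold with high probability for wide standard RoPE.

## 5 Limitations

Our results concern one layer, one head, single-token entities and unregularized gradient flow on the entity parameters. They do not cover shared parameters that diverge, and the infinite-time statements require a fixed query. Theorem 4.4 measures probability, as do the results it is compared with. Under its exactly zero background, $A$ remains the top reverse prediction by a vanishing margin. In Corollary 4.2(1), top-1 prediction also fails whenever the background prefers another token. We ran no experiments and make no claim about deep MDMs.

## 6 Conclusion

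We showed that the probability-transfer guarantee for one-layer MDMs does not extend from one masked example to the full diffusion objective. Learning the connective forces attention to distinguish neighboring offsets, and RoPE extrapolates that distinction to the reverse query. For flows that fit the sentence, the profile $\psi$ determines whether the stored evidence remains accessible.

## References

- Berglund, L., et al. (2024). The reversal curse: LLMs trained on "A is B" fail to learn "B is A". *ICLR*.
- Cheng, Y., et al. (2026). Demystifying the slash pattern in attention: The role of RoPE. arXiv:2601.08297.
- Coda-Forno, J., Wang, J. X., and Chaudhry, A. (2026). The illusion of latent generalization: Bi-directionality and the reversal curse. arXiv:2604.04943.
- Driscoll, T. A., and Fornberg, B. (2002). Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*
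- Fejér, L. (1922). Über die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. *Math. Ann.*
- He, S., et al. (2026). DiffER: Diffusion entity-relation modeling for reversal curse in diffusion large language models. arXiv:2601.07347.
- Jeon, M., Shin, S., Kim, B., Lee, K., and No, A. (2026). A theoretical analysis of why masked diffusion models mitigate the reversal curse. arXiv:2602.02133.
- Ji, Z., and Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kitouni, O., et al. (2024). The factorization curse: Which tokens you predict underlie the reversal curse and more. *NeurIPS*.
- Liu, Y., Kangaslahti, S., and Gore, J. (2026). Emergent one-third scaling law as attention tries to concentrate. arXiv:2609.32100.
- Nie, S., et al. (2025). Large language diffusion models. *NeurIPS*.
- Ou, J., et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. *ICLR*.
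- Sahoo, S., et al. (2024). Simple and effective masked diffusion language models. *NeurIPS*.
- Singh, S., Mishra, A., and Raut, S. (2026). Relative positions generalize, absolute positions memorize. arXiv:2607.18759.
- Su, J., et al. (2024). RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*.
- Varre, A., Rofin, M., and Flammarion, N. (2026). Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- Zhu, H., et al. (2024). Towards a theoretical understanding of the 'reversal curse' via training dynamics. *NeurIPS*.

## A Proofs for the Main Theoretical Results

### A.1 Gradient Identities

Write $u=y_A-y_w$ and $v_C=y_w-y_C$ for $C\notin\{A,w\}$. Primes denote the mirrored quantities. The symbols $\lesssim$ and $\asymp$ hide constants independent of time.

Let $g_c=\mathbf e_{\text{target of }c}-p_c$. Since $\partial z_c/\partial s(d)=a_c(y-z_c)$ when $B$ is at offset $d$,
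$$\dot y=\sum_c\omega_ca_cg_c,\qquad \dot k_B=\sum_{d=1}^\Delta f_d\phi_d,\qquad f_d=\sum_{c:\ B\text{ at offset }d}\omega_ca_c\langle g_c,y-z_c\rangle.\tag{3}$$
By Cauchy–Schwarz, the distance that a gradient flow travels during $[t,t']$ is at most
$$\sqrt{(t'-t)(\mathcal L(t)-\mathcal L(t'))}.\tag{4}$$
In particular, the flow exists for all time.

Decompose $\phi_\Delta=\sum_{d=1}^{\Delta-1}\kappa_d\phi_d+\phi^\perp$, with $\phi^\perp$ orthogonal to $\phi_1,\dots,\phi_{\Delta-1}$. For a sufficiently large time $t_0$, define
$$h=s(\Delta)-\sum_{d=1}^{\Delta-1}\kappa_ds(d),\qquad \Phi=\sum_{c\in\mathsf F}\omega_ca_c\sum_Cp_c(C)(y_A-y_C),\qquad P=\int_{t_0}^t\Phi .$$

**Lemma A.1.** *Suppose the shared parameters and the loss stay bounded, and $y_A-y_C\to\infty$ for all $C\neq A$. Then $s(d)\to-\infty$ for $1\le d<\Delta$, and $P\to\infty$. For large $t$,*
$$\int_{t_0}^te^{s(1)}\lesssim P,\qquad \dot h\asymp f_\Delta\asymp\frac{\dot P}{1+e^{s(\Delta)}}>0 .$$

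*Proof.* In an $\mathsf S$ term, $z_{c,A}-z_{c,w}=\beta_c+a_c(u-\beta_c)$ is bounded above, because the loss is. Since $u\to\infty$, we get $a_c\to0$. Hence $s(d)\to-\infty$ and $a_c\asymp e^{s(d)}$. Moreover, $p_c(A)\ge e^{\beta_c}p_c(w)\gtrsim1$.

Once all differences $y_A-y_C$ exceed one, (3) gives $\Phi-\dot y_A\gtrsim e^{s(1)}$. Since $y$ has mean zero, $y_A\to\infty$. Integration gives $P\to\infty$ and the first estimate.

For the second, (3) gives $\dot h=\|\phi^\perp\|^2f_\Delta$. In an $\mathsf F$ term, $y-z_c=(1-a_c)(y-b_c)$ and $1-a_c\asymp1/(1+e^{s(\Delta)})$. Finally,
$$\langle g_c,y-b_c\rangle=\sum_{C\ne A}p_c(C)\big(y_A-y_C+O(1)\big)\asymp\sum_Cp_c(C)(y_A-y_C).\qquad\square$$

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Put $E=\mathcal L-\mathcal L_*$ and $m=\|(y,y')\|$. Let $\mathcal G$ be the open set where $u$ and $u'$ exceed every difference between two entries of any background $b_c$.

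**Small excess loss.** Write $E=\sum_c\omega_cE_c$, where $\log(1+e^{\beta_c})$ is subtracted from each $\mathsf S$ and $\mathsf S'$ loss. For $\mathsf F$ and $\mathsf T$ terms,
$$e^{E_c}-1=\sum_{C\neq\text{target}}e^{z_{c,C}-z_{c,\text{target}}}.\tag{5}$$
For $\mathsf S$ and $\mathsf T$ terms, put $\eta_c=a_c(u-b_{c,A}+b_{c,w})$, which is positive on $\mathcal G$. For $\mathsf S$ terms,
$$(1+e^{\beta_c})(e^{E_c}-1)=e^{\beta_c}(e^{\eta_c}-1)+\sum_{C\notin\{A,w\}}e^{z_{c,C}-z_{c,w}}.\tag{6}$$
Thus $0<E_c\le E/\omega_c$ on $\mathcal G$.

As $E\to0$, equations (1), (5) and (6) give the following, uniformly on $\mathcal G$, together with their mirror images.

- In $\mathsf F$ terms, $a_c(y_A-y_C)\to\infty$ for all $C\ne A$. In particular, $u\to\infty$.
- In $\mathsf S$ terms, $a_cu\lesssim E$ and $a_cv_C\to\infty$.

It follows that entity attention tends to zero in all $\mathsf S$ and $\mathsf T$ terms, and that $a_c\asymp e^{s(d)}$ in both. Hence $a_cv_C\to\infty$ in $\mathsf T$ terms too. For $1\le d<\Delta$,
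$$\frac1m\le\frac1{\|y\|}\lesssim\frac1{v_C}\lesssim e^{s(d)}\le ue^{s(d)}\lesssim E.\tag{7}$$

**Lemma A.2 (Gradient Inequality).** *Uniformly on $\mathcal G$, as $E\to0$,*
$$\|\nabla\mathcal L\|\ge(1-o(1))\,E/m .$$

*Proof.* Fix $\delta\in(0,1/4)$. Define a direction $\xi$ as follows. Its $y$ component is $y-(1-\delta)u\,\mathbf e_A$. Its $k_B$ component is a fixed vector that changes $s(d)$ at rate $-(1-\delta)$ for $1\le d<\Delta$ and leaves $s(\Delta)$ unchanged. The components for $A$ are mirrored. By (7), $u+u'\lesssim Em$, so $\|\xi\|\le(1+o(1))m$.

Let $\partial$ denote differentiation along $\xi$. Then $\partial u=\delta u$ and $\partial v_C=v_C$. In $\mathsf F$ terms, $\partial a_c=0$, so
$$\partial(z_{c,A}-z_{c,C})\ge\delta a_cu\to\infty\qquad(C\ne A).$$
In $\mathsf S$ and $\mathsf T$ terms, $\partial a_c=-(1-\delta)(1-a_c-a'_c)a_c$. Therefore
$$\partial\eta_c=-(1-2\delta+o(1))\eta_c,\qquad \partial\big[a_c(v_C-b_{c,w}+b_{c,C})\big]=(\delta+o(1))a_cv_C\to\infty .$$
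These formulas and their mirror images show that every logit difference displayed in (5) and (6) has derivative at most $-1$ when $E$ is small. For the competitor $A$ in a $\mathsf T$ term, $y'$ supplies the divergent derivative, and $\partial\eta_c\le0$ has the same sign. The competitor $B$ is symmetric.

Using $\eta e^\eta\ge e^\eta-1$ in (6), we obtain $\partial e^{E_c}\le-(1-3\delta)(e^{E_c}-1)$ for every term. Hence $\partial E\le-(1-4\delta)E$ for small $E$. Apply Cauchy–Schwarz and let $\delta\to0$. $\square$

**Convergence.** Let $\mathcal G_\epsilon=\mathcal G\cap\{E<\epsilon\}$. This open set is nonempty. Indeed, take $u=\log Z$, $v_C=Z$, $s(\Delta)=0$ and $e^{s(d)}=Z^{-1/2}$ for $1\le d<\Delta$, mirror these choices, and let $Z\to\infty$.

For small $\epsilon$, both $u$ and $u'$ are large throughout $\mathcal G_\epsilon$. Since $E$ decreases, the flow cannot leave this set. There, (4) and Lemma A.2 give $-\dot E\gtrsim E^2/(1+t)$, so $E\to0$. Thus a flow fits the sentence exactly when it enters $\mathcal G_\epsilon$. This is an open condition on the initialization.

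**Storage and connective scores.** Since $\dot m\le\|\nabla\mathcal L\|$, for each $\delta>0$ we eventually have
$$\frac{\dot E}E=-\frac{\|\nabla\mathcal L\|^2}E\le-(1-\delta)\frac{\dot m}m .$$
Thus $E\le m^{-1+o(1)}$. Every quantity in (7) is therefore $m^{-1+o(1)}$, and $u=m^{o(1)}$.

Lemma A.2 now gives $-\dot E\ge E^{4+o(1)}$, so $E\le t^{-1/3+o(1)}$. Summing (4) over dyadic intervals gives $m\le t^{1/3+o(1)}$. Together with (7), these bounds yield
$$\|y\|,\ v_C=t^{1/3+o(1)},\qquad E,\ e^{s(d)}=t^{-1/3+o(1)}\ \ (1\le d<\Delta),\qquad u=t^{o(1)}.\tag{8}$$

**Forward score.** In an $\mathsf F$ term with $C\ne A$, we have $p_c(C)\lesssim E$ and $a_c(y_A-y_C)\le\log(1/p_c(C))+O(1)$. Hence $\Phi\lesssim E\log(1/E)$. Combining this with Lemma A.1 and (8) gives $P=t^{2/3+o(1)}$.

Put $\bar\kappa=\sum_d\kappa_d$. We claim that $\bar\kappa\ge0$. By the definition of $\kappa_d$, the polynomial $Q(\zeta)=\zeta^{\Delta-1}-\sum_d\kappa_d\zeta^{d-1}$ minimizes
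$$\sum_j\pi_j\big(|Q(e^{i\theta_j})|^2+|Q(e^{-i\theta_j})|^2\big)$$
among real monic polynomials of its degree. It also minimizes among complex ones, since the real and imaginary coefficient parts contribute additively. All points $e^{\pm i\theta_j}$ lie in the disk $|\zeta-1|\le1$. Projecting a zero from outside this disk onto it would strictly reduce the sum. So all zeros lie in the disk, and $|1-\bar\kappa|=|Q(1)|\le1$.

Since $a_cu\to\infty$ in $\mathsf F$ terms, $e^{s(\Delta)}\gtrsim1/u=P^{-o(1)}$. By (8), $e^{s(\Delta)}=e^hP^{-\bar\kappa/2+o(1)}$. Lemma A.1 therefore gives
$$\frac{de^h}{dP}=P^{\bar\kappa/2+o(1)}.$$
Integrating, $e^h=P^{1+\bar\kappa/2+o(1)}$, and so $e^{s(\Delta)}=P^{1+o(1)}=t^{2/3+o(1)}$.

We have shown that $s(d)/\log t\to\psi(d)/3$ for $1\le d\le\Delta$. By (3), $k_B-k_B(0)$ lies in the span of these $\phi_d$. Hence $k_B/\log t\to k_*/3$, which proves the theorem.

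**Reverse prediction.** If $\psi(r)<0$, then $a_{\rm rev}=t^{\psi(r)/3+o(1)}$. Case 1 follows from (1) and (8). In case 2, $a_{\rm rev}u\to0$ and $a_{\rm rev}v_C\to\infty$. Only $A$ and $w$ then retain probability, at their background odds. In case 3, $a_{\rm rev}\to1$ and $y_A-y_C\to\infty$ for all $C\ne A$. $\square$

### A.3 Proof of Proposition 4.3

For part 1, the $\pi_j$ are normalized i.i.d. exponential variables. Chebyshev's inequality and a Riemann sum give
$$\rho_d\to\int_0^1\cos(d\cdot10^{-4x})\,dx=1-\frac{\operatorname{Cin}(d)-\operatorname{Cin}(10^{-4}d)}{\log10^4},$$
where
$$\operatorname{Cin}(x)=\int_0^x\frac{1-\cos\theta}\theta\,d\theta=\sum_{k\ge1}\frac{(-1)^{k+1}x^{2k}}{2k\,(2k)!}.$$
To six decimals, its values at $1,3,4$ are $0.239812$, $1.556198$ and $2.104492$. The limits of $\rho_1,\rho_3,\rho_4$ are thus $0.973963$, $0.831038$ and $0.771508$. Substitute these into (2).

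For part 2, write $\phi_d=e^{-\varepsilon d\Omega}\phi_0$, where $\Omega$ generates the unscaled rotations. The vectors
$$\chi_k=\varepsilon^{-k}(e^{-\varepsilon\Omega}-I)^k\phi_1,\qquad0\le k<\Delta,$$
span the same space as $\phi_1,\dots,\phi_\Delta$. They converge to the vectors $(-\Omega)^k\phi_0$, which are independent by a Vandermonde argument. Since $\langle\chi_k,k_*\rangle=O(\varepsilon^{-k})$, we have $\|k_*\|=O(\varepsilon^{1-\Delta})$.

Let $\ell_1,\dots,\ell_\Delta$ be the Lagrange polynomials on $1,\dots,\Delta$. Taylor expansion gives $\phi_r=\sum_d\ell_d(r)\phi_d+O(\varepsilon^\Delta)$. Since $\sum_d\ell_d=1$,
$$\psi(r)=-1+3\ell_\Delta(r)+O(\varepsilon),\qquad \ell_\Delta(-\Delta)=\prod_{d=1}^{\Delta-1}\frac{-\Delta-d}{\Delta-d}=(-1)^{\Delta-1}\binom{2\Delta-1}{\Delta}.\qquad\square$$

### A.4 Proof of Theorem 4.4

**Reduced equations.** The equations and the initialization are invariant under reflecting the sentence and exchanging $A$ with $B$. By uniqueness, the state remains symmetric. The attention weights are
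$$a_F=\frac{e^{s(2)}}{e^{s(2)}+2},\qquad a_S=\frac{e^{s(1)}}{e^{s(1)}+2},\qquad a_T=\frac{e^{s(1)}}{2e^{s(1)}+1}\ge\frac{a_S}2 .$$
Let $p_F,p_S,p_T$ be the softmax of $a_Fy$, $a_Sy$ and $a_T(y+y')$. Symmetry gives $p_T(A)=p_T(B)$. With $J_C(p)=\sum_{C'}p(C')\log\frac{p(C)}{p(C')}$, equation (3) becomes
$$\begin{aligned}
\mathcal L&=-\log p_F(A)-\tfrac13\log p_S(w)-\tfrac13\log p_T(w),\\
\dot y&=\tfrac12a_F(\mathbf e_A-p_F)+\tfrac16a_S(\mathbf e_w-p_S)+\tfrac13a_T(\mathbf e_w-p_T),\\
f_1&=\tfrac16(1-a_S)J_w(p_S)+\tfrac16(1-2a_T)J_w(p_T),\\
f_2&=\tfrac12(1-a_F)J_A(p_F).
\end{aligned}$$
Writing $s=(s(1),s(2))$, $f=(f_1,f_2)$ and $K=\left(\begin{smallmatrix}1&\rho_1\\\rho_1&1\end{smallmatrix}\right)$, we have
$$\dot s=\gamma Kf,\qquad\dot s(-2)=\gamma(\rho_3f_1+\rho_4f_2),\qquad-\dot{\mathcal L}=2\|\dot y\|^2+2\gamma f^\top Kf.\tag{9}$$

Let $\mathcal H$ be the set of symmetric states with $u>0$ and $\mathcal L<0.8$. In this set $p_S(w)\le1/2$, so
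$$p_F(A)>0.56,\qquad u>0.24,\qquad p_S(A)\ge p_S(w)>0.09,\qquad a_Su\le2.4.\tag{10}$$
Since $u$ cannot approach zero, $\mathcal H$ is forward invariant.

**Lemma A.3.** *Along any sequence in $\mathcal H$ with $a_S$ bounded away from one and $(\dot y,f)\to0$, we have $p_F(A)\to1$.*

*Proof.* Suppose $p_F(A)$ stays away from one on a subsequence. Since $J_A(p_F)\ge0.24(1-p_F(A))$, the condition $f_2\to0$ forces $a_F\to1$.

For $C\notin\{A,w\}$, all three summands of $\dot y_C$ are negative. Hence $a_Sp_S(C)\to0$ and $a_Tp_T(C)\to0$. Taking $C=B$ also gives $a_Tp_T(A)\to0$. Now $\dot y_A\to0$ forces $a_S$ to stay away from zero. Consequently $p_S(C)\to0$ and $p_T(w)\to1$, so
$$f_1=-\tfrac16(1-a_S)\,p_S(A)\,a_Su+o(1).\tag{11}$$
By (10), this stays away from zero, a contradiction. $\square$

On $\mathcal H\cap\{\|s\|\le1\}$, the weight $a_S$ stays away from zero and one. By (10), $u$ is bounded, so $p_F(A)$ stays away from one. Lemma A.3 therefore gives $c_0=c_0(n)>0$ such that $\|\dot y\|^2+\|f\|^2\ge c_0^2$ on this set.

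**The rise.** At $\gamma=0$, all attention weights remain $1/3$, and $p_{\rm rev}=p_F=p_S$. The loss is convex in $(y,y')$, with infimum
$$L_0=\min_{0<p<1}\big[-\log p-\tfrac13\log(1-p)\big]<0.75 .$$
The minimizer is $p=3/4$, and the infimum is approached by $u=3\log3$ and $v_C\to\infty$. Gradient flow on a smooth convex function approaches its infimum, so $p_F(A)\to3/4$. Choose $t_1$ such that
$$\mathcal L(t_1)<L_0+\min\{0.05,\ (1-\rho_1)c_0/2\},\qquad p_F(A),\ p_{\rm rev}(A)>0.74,\qquad\|s\|<1/2 .$$
By continuous dependence, uniformly over $|\rho_d|\le1$, these inequalities persist for all $\gamma\le\gamma_0$, for some $\gamma_0\in(0,1]$. This proves part 1 and places the flow in $\mathcal H$.

**Crossing below $L_0$.** Fix $0<\gamma\le\gamma_0$. After $t_1$, as long as $\|s\|\le1$, equation (9) gives
$$-\dot{\mathcal L}\ge2\gamma(1-\rho_1)c_0\max\{c_0,\|f\|\}\ge(1-\rho_1)c_0\|\dot s\| .$$
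The first inequality forces the flow to reach $\|s\|=1$ in finite time. The second shows that it loses at least $(1-\rho_1)c_0/2$ on the way. From then on, $\mathcal L$ is at most a constant smaller than $L_0$.

This keeps $a_S$ away from one. Otherwise, along a sequence with $a_S\to1$, (10) would bound $u$, and
$$\mathcal L\ge\log(1+e^{-u})+\tfrac13\log(1+e^{a_Su})\ge L_0-o(1).$$

**Fitting.** Since $\int\|\nabla\mathcal L\|^2<\infty$, there is a sequence of times tending to infinity along which $t\|\nabla\mathcal L\|^2\to0$. By (4), $(1+\|y\|)\|\dot y\|\to0$ and $f\to0$ along it. Lemma A.3 gives $p_F(A)\to1$.

Because $p_S(w)>0.09>1/n$, the logits $a_Sy$ stay away from zero. Thus $a_S,a_T\gtrsim1/\|y\|$. For $C\notin\{A,w\}$,
$$p_S(C)+p_T(C)\lesssim\|y\|\,|\dot y_C|\to0 .$$
Hence $p_T(w)\to1$, and (11) holds. With $f_1\to0$, it gives $a_Su\to0$. So $\mathcal L\to\frac13\log2=\mathcal L_*$ along the sequence, with $u=u'\to\infty$. The flow enters $\mathcal G_\epsilon$ and therefore fits the sentence, proving part 2.

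**The fall.** Here $b_{\rm rev}=0$. The vector $z_{\rm rev}$ has mean zero, and its largest entry is at $A$. Therefore $p_{\rm rev}(A)-1/n\asymp\|z_{\rm rev}\|$ as $z_{\rm rev}\to0$. Corollary 4.2 gives part 3.

**Alignment.** As in Jeon et al. (2026), the value gradients have inner product $a_Fa_{\rm rev}\langle p_F-\mathbf e_A,p_{\rm rev}-\mathbf e_A\rangle$. It is positive because the two vectors agree in sign entrywise. The key gradients have inner product
$$\gamma\rho_4(1-a_F)(1-a_{\rm rev})J_A(p_F)J_A(p_{\rm rev}).$$
By (10), $y_A$ is the strictly largest entry of $y$ for $t\ge t_1$. Both $J$ factors are thus positive, which proves part 4. $\square$

### A.5 Proof of Corollary 4.5

For $\Delta=2$, the preceding proofs use $q$ only through $\gamma,\rho_1,\rho_3,\rho_4$. They therefore apply to the reduced equations with $\gamma=\sigma^2$ and the limiting correlations of App. A.3. Choose $t_1$ and $t_2$ so that this limiting system satisfies the three strict inequalities.

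When $q$ is trained, (4) shows that all parameters move by $O(1)$ on $[0,t_2]$, uniformly in $D$. With probability tending to one, $\|q(0)\|=O(\sqrt D)$, so each $\langle\phi_d,\phi_{d'}\rangle$ changes by $O(D^{-1/2})$. The keys and values have norm $O(1)$, so $\|\dot q\|=O(D^{-1/2})$. The motion of $q$ thus adds $O(1/D)$ to the velocity of each score. The values and scores satisfy the limiting equations up to an error that tends to zero in probability. Grönwall's inequality completes the proof. $\square$

### A.6 Proof of Theorem 4.6

Suppose $p_{\rm fwd}(A)\to1$. Since the backgrounds are bounded, $y_A-y_C\to\infty$ for all $C\neq A$, and Lemma A.1 applies.

We first bound storage. By (3),
$$\frac12\frac d{dt}\|y\|^2=\Phi+f_1+\sum_{c\in\mathsf S\cup\mathsf T}\omega_ca_c\langle g_c,z_c\rangle .$$
In the last sum, $a_c\lesssim e^{s(1)}$ and
$$\langle g_c,z_c\rangle=\log p_c(w)-\sum_Cp_c(C)\log p_c(C)\le\log n .$$
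Also, $\gamma f_1\le\dot s(1)$ for large $t$, because $\rho_1f_2>0$. Integrating, and using $s(1)\to-\infty$ and Lemma A.1, gives $\|y\|^2\lesssim P$.

Next we bound routing. For large $t$, the quantity $h=s(2)-\rho_1s(1)$ is increasing and exceeds $s(2)$. Lemma A.1 gives
$$\frac d{dt}e^h\gtrsim\frac{e^h}{1+e^h}\dot P\gtrsim\dot P,$$
so $e^h\gtrsim P$.

Finally, $k_B$ moves within the span of $\phi_1$ and $\phi_2$. The projection used in (2) shows that $s(-2)-\rho_3s(1)+\lambda h$ is constant. Therefore
$$\|z_{\rm rev}-b_{\rm rev}\|\lesssim e^{s(-2)}(1+\|y\|)\lesssim e^{\rho_3s(1)}P^{1/2-\lambda}\to0.\qquad\square$$
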